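# The Optimal Exponent in the Uniform Last-Iterate Convergence of Stochastic Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm has a uniform last-iterate guarantee if, with high probability, every action it plays is nearly optimal, with an error that decreases in the round number $t$. For finite-armed and linear bandits, this guarantee is attainable at the rate $\tilde O(t^{-1/2})$, which matches the average regret. We determine the optimal exponent for stochastic convex bandits and show that it is strictly smaller. We give an algorithm whose $t$-th action has error $\tilde O(t^{-1/3}+\mathrm{poly}(d)\,t^{-1/2})$ for all $t$ simultaneously, with a leading term independent of the dimension $d$. Conversely, on the ball in any dimension $d\ge2$, every attainable error sequence satisfies $\sum_t\rho_t^3=\infty$. For losses with Hölder smoothness $q>1$ and $d\ge3$, the optimal exponent is $q/(2q+1)$.

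## 1 Introduction

In a stochastic convex bandit, a learner minimizes an unknown convex function from noisy values at the points it plays. Agarwal et al. (2011) obtained regret $\tilde O(\mathrm{poly}(d)\sqrt T)$, and later work greatly reduced the dependence on $d$ (Lattimore & György, 2021; Fokkema et al., 2024). These bounds control the average quality of the actions. They allow a very poor action to be played arbitrarily late.

To exclude this behavior, Liu et al. (2024) introduced the *uniform last-iterate* (ULI) guarantee, which bounds the error of every action. They call a guarantee near-optimal if its rate is $\tilde O(t^{-1/2})$, and they show that it then implies near-optimal regret and uniform-PAC bounds. They attain this rate for finite-armed bandits, linear bandits and tabular reinforcement learning. Whether it is attainable for convex bandits has, to our knowledge, remained open. The available techniques leave three gaps.

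- Elimination methods keep a set of actions that are all known to be good and that contains an optimal one. A sublevel set of a convex function can be too complicated to learn to the required accuracy.
- With stochastic gradients, averaging and momentum make the query points converge at the rate $t^{-1/2}$. With the one-point gradient estimator of Flaxman et al. (2005), the usual balance between bias and variance leads only to the exponent $1/4$.
- Last-iterate and average-iterate rates are known to differ for uncoupled learning in zero-sum games (Fiegel et al., 2025). That result concerns two players who cannot observe each other's actions, and gives no lower bound for a single learner.

We answer the question negatively and identify the correct exponent.

- On every convex body, the ULI rate $\tilde O(t^{-1/3}+\mathrm{poly}(d)\,t^{-1/2})$ is attainable for bounded convex losses (Theorem 4).
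- No exponent larger than $1/3$ is attainable on the ball for $d\ge2$. For $d\ge3$, this holds even for Lipschitz losses consisting of a linear function and one ReLU (Theorem 6).
- Under Hölder smoothness of order $q$, the optimal exponent for $d\ge3$ is $q/(2q+1)$ (Theorems 7 and 8). In particular, it is $2/5$ for losses with Lipschitz gradients.

The main text contains the proofs for bounded losses, except for one geometric lemma. That lemma and the smooth upper bound are proved in the supplementary material.

## 2 Problem Statement and Related Work

Let $K\subset\mathbb R^d$, $d\ge2$, be a known compact convex set with nonempty interior. In round $t$, the learner plays $X_t\in K$ and observes $f(X_t)+\xi_t$.

**Assumption 1.** *The function $f:K\to[0,1]$ is convex. Given the past and $X_t$, the noise $\xi_t$ is centered and 1-sub-Gaussian.*

Write $f^*=\inf_Kf$ and $\Delta(x)=f(x)-f^*$. An algorithm has **ULI rate** $(\rho_t)$ at confidence $\delta$ on a class of functions if, for every $f$ in the class,
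$$\mathbb P\big(\Delta(X_t)\le\rho_t\ \text{ for all }t\ge1\big)\ge1-\delta. \tag{1}$$
The algorithm and the deterministic sequence $(\rho_t)$ may depend on $K$, $\delta$ and the class.

To *estimate $f(y)$ within $a$*, starting in round $t$, means to play $y$ exactly $\lceil2a^{-2}\ln(8t^2/\delta)\rceil$ times and average the observations. To estimate a difference of two values within $a$, we estimate each within $a/2$. The probability that an estimate starts in round $t$ and misses its accuracy is at most $\delta/(4t^2)$. Hence all estimates are accurate with probability at least $1-\delta/2$.

Our algorithm builds on several earlier ideas.

- It moves a current point a small fraction of the way toward a leading point, which need not be played. This is the averaging form of momentum. Nesterov & Shikhman (2015), Cutkosky (2019) and Tao et al. (2021) use it for last-iterate convergence under gradient feedback.
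- The leading point comes from the shallow-cut ellipsoid method (Grötschel et al., 1988). Ellipsoid methods for convex bandits appear in Agarwal et al. (2011) and Lattimore & György (2021). Our choice between moving and cutting resembles the serious and null steps of bundle methods.
- Cuts come from randomized finite differences of a gauge function, as in Lee et al. (2018). Our gauge is a radial transformation in the spirit of Renegar (2016).
- Advancing by short verified steps is standard in safe optimization (Sui et al., 2015; Usmanova et al., 2024). There the forbidden region is fixed, whereas in (1) it grows with $t$.

The external results used below are standard concentration and information inequalities, and John's theorem. The latter implies that the minimum-volume ellipsoid containing $K$ has volume at most $d^d\operatorname{vol}K$.

## 3 Last-Iterate Convergence of the Averaged Ellipsoid Method

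The algorithm runs in phases $\varepsilon=1,\frac12,\frac14,\dots$. A phase starts from a point $x$ with $\Delta(x)\le\varepsilon$ and halves this bound. Its parameters are
$$N=\Big\lceil17d^2\ln\frac{8d}\varepsilon\Big\rceil,\quad J=\Big\lceil\log_2\frac{16}\varepsilon\Big\rceil,\quad R=\Big\lceil\log_2\frac{4N}{\delta\varepsilon}\Big\rceil,\quad Q=1+2dJ+(2d+1)R,$$
$$\eta=\frac1{NQ},\quad \tau=\frac{\eta\varepsilon}{16},\quad \mu=\frac1{2d},\quad\omega=\frac\mu J,\quad c=\frac\omega{100d},\quad b=\frac{c^2}4,\quad\alpha=\frac b{400d}.$$
Here $\eta\le1/2$ sets the averaging weight and $\alpha$ is a relative accuracy. With $L=\ln(ed/(\varepsilon\delta))$, we have
$$1/\eta=O(d^3L^2),\qquad1/\alpha=O(d^5L^2). \tag{2}$$

For the current point $x$ and any $u\in K$, define
$$\varphi_u(s)=f(x+s(u-x)),\qquad w_u(s)=\varphi_u(s)-\varphi_u(0)+s\varepsilon/4,$$
$$\sigma(u)=\max\{s\in[0,\eta]:w_u(s)\le\tau\},\qquad\psi(u)=\eta/\sigma(u).$$
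The function $w_u$ is convex, vanishes at $0$, and is continuous on $(0,1)$. Therefore the set defining $\sigma(u)$ is the interval $[0,\sigma(u)]$. The surrogate $\psi$ lets us assess a distant point $u$ using only values of $f$ near $x$.

**Lemma 1.** *The function $\psi$ has the following properties.*

1. *It is convex on $K$, and $1\le\psi\le20/\varepsilon$.*
2. *If $f(u)\le f(x)-\varepsilon/4$, then $\psi(u)=1$.*
3. *If $\psi(u)\le3$, then $f\big(x+\frac\eta3(u-x)\big)\le f(x)-\eta\varepsilon/48$.*

**Proof.** Convexity gives
$$w_u(s)\le s\big(f(u)-f(x)+\varepsilon/4\big)\le5s/4.$$
The first inequality proves part 2. The second gives $\sigma(u)\ge\eta\varepsilon/20$.

For $\lambda\ge1$, the condition $\psi(u)\le\lambda$ is equivalent to $w_u(\eta/\lambda)\le\tau$, that is, to
$$\lambda f\Big(x+\frac{\eta(u-x)}\lambda\Big)-\lambda\big(f(x)+\tau\big)+\frac{\eta\varepsilon}4\le0.$$
The first term is the perspective of a convex function, so the left side is jointly convex in $(u,\lambda)$. Thus $\psi$ has a convex epigraph.

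Finally, $\psi(u)\le3$ gives $w_u(\eta/3)\le\tau$, and $\tau-\eta\varepsilon/12=-\eta\varepsilon/48$. ∎

The procedure **Evaluate**$(u)$ approximates $\psi(u)$ in two stages.

- *Walk.* Set $s_0=0$ and $s_{j+1}=\min\{\eta,s_j+\varepsilon\}$. For $j=1,2,\dots$, estimate $\varphi_u(s_j)-\varphi_u(0)$ within $\varepsilon$. Stop when the estimate exceeds $2\varepsilon$ or $s_j=\eta$. Call the stopping point $\bar s$.
- *Bisection.* Start with $[s_-,s_+]=[0,\bar s]$ and repeat the following $\lceil\log_2(40/(\alpha\varepsilon))\rceil$ times. Estimate $w_u$ at the midpoint within $\alpha\tau/2$. The midpoint replaces $s_-$ if the estimate is at most $\tau$, and replaces $s_+$ otherwise. At the end, return $\hat\psi(u)=\eta/s_+$.

**Lemma 2.** *Suppose that $\Delta(x)\le\varepsilon$ and all estimates are accurate. Then the walk takes at most $\eta/\varepsilon+1$ steps, every point played has $\Delta\le6\varepsilon$, and*
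$$|\hat\psi(u)-\psi(u)|\le\alpha\psi(u). \tag{3}$$

**Proof.** The step count is immediate. If the walk continues from $s_j$, then $\varphi_u(s_j)\le\varphi_u(0)+3\varepsilon\le f^*+4\varepsilon$. Since $s_j\le1/2$, convexity gives
$$\varphi_u(s_{j+1})-\varphi_u(s_j)\le(s_{j+1}-s_j)\frac{\varphi_u(1)-\varphi_u(s_j)}{1-s_j}\le2\varepsilon. \tag{4}$$
Hence $\varphi_u(\bar s)\le f^*+6\varepsilon$. By convexity, the same bound holds on $[0,\bar s]$, which covers all plays.

Either $\bar s=\eta$ or $w_u(\bar s)>\varepsilon>\tau$. In both cases $\bar s\ge\sigma:=\sigma(u)$. We claim that bisection preserves
$$s_-\le(1+\alpha/2)\sigma,\qquad s_+\ge(1-\alpha/2)\sigma.$$
We use $w_u(\lambda s)\le\lambda w_u(s)$ for $\lambda\in[0,1]$. If a midpoint $s$ replaces $s_-$, then $w_u(s)\le(1+\alpha/2)\tau$, so $s/(1+\alpha/2)\le\sigma$. If $s\le(1-\alpha/2)\sigma$, then $w_u(s)\le(1-\alpha/2)\tau$, so $s$ cannot replace $s_+$. This proves the claim.

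At the end, $s_+-s_-\le\eta\alpha\varepsilon/40\le\alpha\sigma/2$. Thus $(1-\alpha/2)\sigma\le s_+\le(1+\alpha)\sigma$, which implies (3). ∎

The algorithm also maintains an ellipsoid $E$. We describe each iteration in affine coordinates in which $E$ is the unit ball. To *cut with a unit vector $g$* means to replace $E$ by
$$E'=\big\{u:\|u\|^2+\mu(\langle g,u\rangle+1)(\langle g,u\rangle-\mu)\le1\big\}.$$
This ellipsoid contains $\{u\in E:\langle g,u\rangle\le\mu\}$. Completing the square and using $\mu\le1/4$ gives
$$\Big(\frac{\operatorname{vol}E'}{\operatorname{vol}E}\Big)^2\le\frac{(1+5\mu^2/4)^d}{1+\mu}\le\exp\Big(\frac{5\mu}8-\mu+\frac{\mu^2}2\Big)\le e^{-1/(8d)}. \tag{5}$$

**Lemma 3.** *Suppose that $\pm\mu e_i\in K$ for all $i$ and that $\hat\psi(0)>5/2$. There is a randomized procedure* **Separate** *that makes at most $Q-1$ further calls to* Evaluate *and returns a unit vector $g$ with the following property. Outside an exceptional event of conditional probability at most $2^{-R}$, if all calls satisfy (3), then*
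$$\langle g,u\rangle\le\mu\quad\text{for every }u\in K\cap E\text{ with }\psi(u)=1.$$

The procedure and its proof are in Appendix A.1. The complete method is Algorithm 1.

> **Algorithm 1: Averaged ellipsoid method**
>
> **Input:** $\delta\in(0,1)$ and any $x\in K$.
>
> For $\varepsilon=1,\frac12,\frac14,\dots$, reset $E$ to the minimum-volume ellipsoid containing $K$, and repeat the following until $N$ cuts have been made in the phase.
>
> 1. Let $z$ be the center of $E$, and use coordinates in which $E$ is the unit ball.
> 2. If some point $\pm\mu e_i$ lies outside $K$, separate it from $K$ to obtain a unit vector $g$ with $\langle g,\cdot\rangle\le\mu$ on $K$. Cut with $g$ and end the iteration.
> 3. Compute $\hat\psi(z)$ by Evaluate$(z)$.
> 4. If $\hat\psi(z)\le5/2$, make the *move* $x\leftarrow(1-\frac\eta3)x+\frac\eta3z$. Otherwise, cut with the vector returned by Separate.

**Theorem 4.** *Let Assumption 1 hold and put $\ell_t=\ln(et/\delta)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies*
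$$\Delta(X_t)\le C\Big(\frac{\ell_t}t\Big)^{1/3}+C\,\frac{d^{19/2}\ell_t^6}{\sqrt t}\qquad\text{for all }t\ge1.$$

**Proof.** The exceptional events of Lemma 3 have total probability at most $\sum_\varepsilon N2^{-R}\le\sum_\varepsilon\delta\varepsilon/4=\delta/2$. With probability at least $1-\delta$, none occurs and all estimates are accurate. We work on this event.

*Each phase halves the error.* Suppose that a phase starts with $\Delta(x)\le\varepsilon$, as the first one does. At a move, (3) gives $\psi(z)\le3$, so $f(x)$ decreases by at least $\eta\varepsilon/48$. Thus $\Delta(x)\le\varepsilon$ throughout the phase, and there are at most $48/\eta$ moves. In particular, the phase ends. By Lemma 2, all its plays have error at most $6\varepsilon$.

Suppose that it ends with $\Delta(x)>\varepsilon/2$. Then this inequality held throughout the phase. Let
$$S=\{u\in K:\Delta(u)\le\varepsilon/4\}.$$
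By Lemma 1, $\psi=1$ on $S$ at every iteration, although $\psi$ changes with $x$. Therefore every cut preserves $S\subset E$.

Choose $x^\circ$ with $\Delta(x^\circ)\le\varepsilon/8$. Then $S\supset(1-\frac\varepsilon8)x^\circ+\frac\varepsilon8K$. John's theorem and (5) give
$$(\varepsilon/8)^d\le\frac{\operatorname{vol}S}{\operatorname{vol}K}\le d^de^{-N/(16d)},$$
which contradicts the choice of $N$. Hence the phase ends with $\Delta(x)\le\varepsilon/2$.

*Length of a phase.* A move uses one call to Evaluate, and a cut uses at most $Q$. The total is at most $48/\eta+NQ=49/\eta$ calls. These contain at most
$$\frac{49}\eta\Big(\frac\eta\varepsilon+1\Big)=\frac{49}\varepsilon+\frac{49}\eta \tag{6}$$
walk steps and $O(L/\eta)$ bisection steps. Up to round $t$, a walk step uses $O(\ell_t/\varepsilon^2)$ plays and a bisection step uses $O(\ell_t/(\alpha\eta\varepsilon)^2)$ plays.

Let round $t$ belong to phase $\varepsilon$. Using (2) and summing over this phase and the earlier ones, we get
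$$t=O\big(\ell_t\,\varepsilon^{-3}+d^{19}L^{11}\ell_t\,\varepsilon^{-2}\big). \tag{7}$$
The theorem is immediate if $t<d$ or $\varepsilon\le t^{-1/2}$. Otherwise $L=O(\ell_t)$. Solving (7) for $\varepsilon$ and using $\Delta(X_t)\le6\varepsilon$ finishes the proof. ∎

Two features of Theorem 4 deserve comment.

- The leading term is independent of $d$ because $\eta$ cancels in (6). The center $z$ may jump across $K$, but the fractions $\bar s$ walked during a phase sum to at most 49.
- The method needs no horizon and no Lipschitz constant. We have not optimized the power of $d$ in the lower-order term.

## 4 Optimality of the Exponent

In this section, $K$ is the Euclidean unit ball and the noise is independent standard Gaussian. Fix $q\ge1$, $\kappa>0$ and $\zeta\in(0,1)$. For a unit vector $\theta$, a slope $\gamma\in(0,\frac14]$ and an offset $a\in[1-\zeta,1-\zeta/2]$, define
$$f_\theta(x)=\tfrac12-\gamma\langle\theta,x\rangle,\qquad W(x)=\kappa(\langle\theta,x\rangle-a)_+^q,\qquad f_{\theta,a}=f_\theta+W. \tag{8}$$
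These functions are convex, and take values in $[0,1]$ if $\kappa\zeta^q\le1/4$.

We call $W$ the *wall*. It lies in a small cap around $\theta$. Early in the run, the learner can afford to hit the wall but does not know which cap to inspect. Once the slope reveals $\theta$, it can afford only very shallow contact with the wall.

**Lemma 5.** *Let $\theta$ be a random unit vector such that $\mathbb P(\langle\theta,x\rangle>1-\zeta)\le\nu$ for all $x\in K$, where $\nu>0$. Suppose that an algorithm has ULI rate $(\rho_t)$ at confidence $\delta$ on all the functions $f_\theta$ and $f_{\theta,a}$ in (8). Suppose also that the tails $\Gamma(n)=\sum_{t>n}\rho_t^{2+1/q}$ are finite. Then, for all integers $1\le m\le n$,*
$$1-2\delta\le2m\nu+\sqrt{\frac{13}\zeta\Big(\frac5\kappa\Big)^{1/q}\big(2\nu\,\Gamma(m)+\Gamma(n)\big)}. \tag{9}$$

**Proof.** Choose $\gamma\in(0,\frac14]$ so small that
$$\gamma\sqrt n\le2\nu,\qquad2\gamma\zeta<\kappa(\zeta/4)^q.$$
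Let $T$ be the first round with $\rho_T\le\gamma\zeta/4$. It exists because $\rho_t\to0$. Draw $a$ uniformly from $[1-\zeta,1-\zeta/2]$, independently of $\theta$.

Consider three runs that share $\theta$, $a$, the noise and the algorithm's randomness. Their mean observations in round $t$ are:

- $f_\theta(X_t)$ in the *linear run*;
- $f_\theta(X_t)+W(X_t)$ in the *wall run*;
- $f_\theta(X_t)+W(X_t)\mathbf 1\{t>m,\ W(X_t)\le5\rho_t\}$ in the *truncated run*.

In each run, let $A$ be the event $\langle\theta,X_T\rangle\ge1-\zeta/4$.

*The linear run.* Here $\Delta(X_T)=\gamma(1-\langle\theta,X_T\rangle)$, so (1) implies
$$\mathbb P_{\rm lin}(A)\ge1-\delta. \tag{10}$$
Put $\pi_t=\mathbb P_{\rm lin}(\langle\theta,X_t\rangle>1-\zeta)$. If the loss were constantly $1/2$, the plays would be independent of $\theta$, and this probability would be at most $\nu$. Over $n$ rounds, the relative entropy between that experiment and the linear run is at most $n\gamma^2/2$. By Pinsker's inequality,
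$$\pi_t\le\nu+\gamma\sqrt n/2\le2\nu\qquad(t\le n). \tag{11}$$

*The wall run.* Comparison with the point $a\theta$ shows that $\Delta(x)\ge W(x)-\gamma\zeta$ for all $x\in K$. Suppose that this run satisfies $\Delta(X_t)\le\rho_t$ for all $t\le T$. By the definition of $T$,
$$W(X_t)\le\rho_t+\gamma\zeta\le5\rho_t\qquad(t<T).$$
Moreover, $A$ does not occur, since it would give $\Delta(X_T)\ge\kappa(\zeta/4)^q-\gamma\zeta>\rho_T$.

Suppose in addition that the linear run avoids the cap $\{\langle\theta,x\rangle>1-\zeta\}$ during its first $m$ rounds. Then all three runs agree during those rounds, and the wall and truncated runs agree through the choice of $X_T$. Hence (1) and (11) give
$$\mathbb P_{\rm trunc}(A)\le\delta+2m\nu. \tag{12}$$

*The information between the linear and truncated runs.* Consider the joint laws of $\theta$, $a$ and the history through $X_T$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\rm lin}\|\mathbb P_{\rm trunc})=\frac12\sum_{m<t<T}\mathbb E_{\rm lin}\big[W(X_t)^2\,\mathbf 1\{W(X_t)\le5\rho_t\}\big].$$
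In the linear run, $a$ is independent of $(\theta,X_t)$ and has density $2/\zeta$. Given $(\theta,X_t)$, the offsets with $0<W(X_t)\le5\rho_t$ lie in an interval of length $(5\rho_t/\kappa)^{1/q}$. There are no such offsets unless $X_t$ is in the cap. Using (11) for $t\le n$ and $\pi_t\le1$ afterwards,
$$\mathrm{KL}\le\frac{25}\zeta\Big(\frac5\kappa\Big)^{1/q}\sum_{m<t<T}\pi_t\,\rho_t^{2+1/q}\le\frac{25}\zeta\Big(\frac5\kappa\Big)^{1/q}\big(2\nu\,\Gamma(m)+\Gamma(n)\big).$$
Pinsker's inequality, (10) and (12) now yield (9). ∎

**Theorem 6.** *Let $d\ge2$ and $\delta<1/2$. Every ULI rate for the convex functions from the unit ball to $[0,1]$ satisfies*
$$\sum_{t\ge1}\rho_t^3=\infty.$$
*For $d\ge3$, this remains true for the subclass of 1-Lipschitz functions.*

**Proof.** Suppose that the sum is finite, and take $q=1$.

For $d\ge3$, take $\kappa=1/4$, so that the functions in (8) are 1-Lipschitz. Let $\theta$ be uniform on the unit sphere of a fixed three-dimensional subspace. If the projection of $x$ onto this subspace has norm $r\le1$, then $\langle\theta,x\rangle$ is uniform on $[-r,r]$. We may therefore take $\nu=\zeta/2$, and (9) becomes
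$$1-2\delta\le m\zeta+\sqrt{13(5/\kappa)^{1/q}\big(\Gamma(m)+\Gamma(n)/\zeta\big)}. \tag{13}$$
Choose $m$ large, then $\zeta$ small, then $n$ large. The right side becomes arbitrarily small, a contradiction.

For $d=2$, take $\kappa=1/(4\zeta)$ and let $\theta$ be uniform on the circle. The cap probability is at most $\arccos(1-\zeta)/\pi\le\sqrt\zeta=:\nu$. With $n=m$, (9) gives
$$1-2\delta\le2m\sqrt\zeta+\sqrt{780\,\Gamma(m)}.$$
Choosing $m$ large and then $\zeta$ small again gives a contradiction. ∎

We record two consequences.

- No algorithm has ULI rate $O((t\ln^2t)^{-1/3})$, whatever the dependence of the constant on $d$ and $\delta$. Theorem 4 is therefore optimal in $t$ up to logarithmic factors. Average regret for the same problem has exponent $1/2$.
- The obstruction appears after polynomially many rounds. Suppose that $\rho_t=Bt^{-\beta}$, with $B\ge1$, fixed $\beta>1/3$ and $\delta\le1/4$. Then $m$, $1/\zeta$, $n$, $1/\gamma$ and $T$ can all be taken polynomial in $B$, and the proof uses (1) only up to round $T$.

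## 5 Extension to Smooth Cases

Smoothness limits how abruptly a wall can rise, so the walk can take longer steps. Fix $q>1$ and $H\ge0$, and put $k=\lceil q\rceil$.

**Assumption 2.** *For all $x,u\in K$, the function $\varphi(s)=f(x+s(u-x))$ is $k-1$ times differentiable on $[0,1]$, and*
$$|\varphi^{(k-1)}(s)-\varphi^{(k-1)}(s')|\le H|s-s'|^{q-k+1}.$$

Set $h=(\varepsilon/H)^{1/q}$, with $h=\infty$ if $H=0$. The only change to Algorithm 1 is that the walk uses
$$s_{j+1}=\min\Big\{\eta,\ s_j+\max\big\{\varepsilon,\min\{s_j/k,\,h\}\big\}\Big\}. \tag{14}$$

**Theorem 7.** *Let Assumptions 1 and 2 hold. There is a constant $C_q$, depending only on $q$, such that with probability at least $1-\delta$, Algorithm 1 with the walk (14) satisfies*
$$\Delta(X_t)\le C_q\Big(\frac{H^{1/q}\ell_t}t\Big)^{q/(2q+1)}+C_q\frac{d^{19/2}\ell_t^6}{\sqrt t}\qquad\text{for all }t\ge1.$$

The proof is in Appendix A.2. The exponent is again optimal.

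**Theorem 8.** *Let $d\ge3$, $H>0$ and $\delta<1/2$. On the unit ball with standard Gaussian noise, every ULI rate for the functions satisfying Assumptions 1 and 2 obeys $\sum_t\rho_t^{2+1/q}=\infty$.*

**Proof.** Take $\kappa=\min\{\frac14,H/(2^qk!)\}$ in (8). Along any chord, the wall has the form $\kappa(c_0+c_1s)_+^q$ with $|c_1|\le2$. Its derivative of order $k-1$ is $(q-k+1)$-Hölder with constant at most $\kappa2^qk!\le H$. The corresponding derivative of $f_\theta$ is constant. Thus $f_\theta$ and $f_{\theta,a}$ satisfy both assumptions for every $\zeta\in(0,1)$.

If the sum were finite, Lemma 5 would give (13) for this $q$ and $\kappa$. The same choices of $m$, $\zeta$ and $n$ give a contradiction. ∎

These results can be read as follows.

- In every dimension $d\ge3$, the optimal exponent $q/(2q+1)$ coincides with that of one-dimensional nonparametric regression. No finite order of smoothness with $H>0$ restores the exponent $1/2$.
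- Taking $H=0$ in Theorem 7 gives the exponent $1/2$ for convex polynomials of bounded degree. This extends the exponent of Liu et al. (2024) beyond linear losses, with a worse dependence on $d$.

## 6 Conclusion

We have shown that the optimal uniform last-iterate exponent of stochastic convex bandits is $1/3$ for bounded losses when $d\ge2$, and $q/(2q+1)$ for smoothness of order $q$ when $d\ge3$. Requiring every action to be good therefore has a polynomial cost in $t$, which is absent in finite-armed and linear bandits. The exact logarithmic factors and the best power of $d$ in the lower-order term remain open. Our lower bounds do not cover dimension one, or Lipschitz and smooth losses in dimension two.

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *NeurIPS*, 2011.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
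- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- T. Lattimore and A. György. Improved regret for zeroth-order stochastic convex bandits. *COLT*, 2021.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- J. Liu, Y. Li, R. Wang and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
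- Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 2015.
- J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization*, 2016.
- Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- W. Tao, S. Long, G. Wu and Q. Tao. The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods. *ICLR*, 2021.
- I. Usmanova, Y. As, M. Kamgarpour and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.

## A Supplementary Material

### A.1 Proof for Lemma 3

Let $B_1(r)$ be the $\ell_1$-ball of radius $r$ about the origin. By hypothesis, $B_1(\mu)\subset K$. We describe Separate and analyze it under (3).

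*Choosing a scale.* Put $M_0=\hat\psi(0)$. For $j=1,\dots,J$, evaluate the $2d$ points $\pm j\omega e_i$, and let $M_j$ be the largest result. Take the first $j\in\{0,\dots,J-1\}$ with $M_{j+1}\le2M_j$. Such an index exists, since otherwise
$$M_J>\tfrac52\,2^J\ge40/\varepsilon,$$
contrary to Lemma 1 and (3). If (3) fails and no index exists, the procedure takes $j=0$.

Write $M=M_j>5/2$, and let $v$ be the point that gave this value. Then $\psi(v)\ge0.99M$. By convexity, $\psi\le2M/(1-\alpha)\le3M$ on $B_1((j+1)\omega)$, which contains $v+B_1(\omega)$. Since $\psi$ is also nonnegative, it is Lipschitz in the $\ell_1$-norm on $v+B_1(\omega/2)$, with constant $\Lambda=6M/\omega$.

Every $y\in v+[-c,c]^d$ has $\|y-v\|_1\le\omega/100$. Hence
$$\psi(y)\ge0.9M,\qquad\|y\|\le\mu, \tag{15}$$
and all points $y\pm be_i$ lie in $v+B_1(\omega/2)$.

*Finding a point with small second differences.* Define
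$$D_i(y)=\frac{\psi(y+be_i)-\psi(y)}b,\qquad V(y)=\sum_{i=1}^d\big(D_i(y)-D_i(y-be_i)\big)\ge0.$$
Let $y$ be uniform in $v+[-c,c]^d$. When the $i$-th summand is integrated over $y_i$, everything cancels except two integrals of $D_i$ over intervals of length $b$. Since $|D_i|\le\Lambda$ on these intervals,
$$\mathbb EV(y)\le d\,\frac{2b\Lambda}{2c}=\frac{3M}{200}\le\frac M{64}.$$

Draw $R$ such points independently. By Markov's inequality, at least one has $V\le M/32$, except with probability $2^{-R}$. The exceptional event of the lemma is that the preceding calls satisfy (3) and no such point is drawn.

For each drawn point, evaluate $y$ and the points $y\pm be_i$, and form $\hat D$ and $\hat V$ using $\hat\psi$. Together with the choice of scale, this takes $2dJ+(2d+1)R=Q-1$ calls. Each new value has error at most $3\alpha M$. Therefore
$$|\hat V-V|\le\frac{12d\alpha M}b\le\frac M{32},\qquad\|\hat D-D\|_1\le\frac{6d\alpha M}b\le\frac M{64}.$$
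Select the drawn point $y$ with the smallest $\hat V$. It satisfies $V(y)\le3M/32$.

*The cut.* The point $y$ is interior to $K$, so $\psi$ has a subgradient $p$ there. Convexity gives $D_i(y-be_i)\le p_i\le D_i(y)$. Thus
$$\|\hat D(y)-p\|\le V(y)+M/64\le M/8.$$
Let $u\in K\cap E$ satisfy $\psi(u)=1$. By (15) and $M>5/2$,
$$\langle p,u-y\rangle\le1-\psi(y)\le-M/2.$$
Since $\|u-y\|\le2$, it follows that $\langle\hat D(y),u-y\rangle\le-M/4$. Consequently,
$$\langle\hat D(y),u\rangle<\langle\hat D(y),y\rangle\le\mu\|\hat D(y)\|.$$
Return $g=\hat D(y)/\|\hat D(y)\|$. If $\hat D(y)=0$, no such $u$ exists, and any unit vector may be returned. ∎

### A.2 Proof for Theorem 7

We first bound the error of the points played by the new walk. If it continues from $s_j$, then, as in Lemma 2 and by convexity,
$$0\le\varphi_u-f^*\le4\varepsilon\quad\text{on }[0,s_j].$$
Let $r=s_{j+1}-s_j$. If $r\le\varepsilon$, then (4) applies. Otherwise $r\le\min\{s_j/k,h\}$, so the points $s_{j+1}-ir$, for $i=1,\dots,k$, lie in $[0,s_j]$.

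A $k$-th finite difference of $\varphi_u$ with step $r$ is the integral, over $[0,r]^{k-1}$, of a first difference of $\varphi_u^{(k-1)}$ with step $r$. Assumption 2 therefore gives
$$\Big|\sum_{i=0}^k(-1)^i\binom ki\big(\varphi_u(s_{j+1}-ir)-f^*\big)\Big|\le Hr^q\le\varepsilon.$$
Isolating the term $i=0$ and dropping the other even terms, we obtain
$$\varphi_u(s_{j+1})-f^*\le\varepsilon+4\varepsilon\sum_{i\text{ odd}}\binom ki=(2^{k+1}+1)\varepsilon.$$
By convexity, every play of Evaluate has error at most $(2^{k+1}+2)\varepsilon$. The stopping rule and the bisection are unchanged, so (3) still holds.

We next count the steps. Apart from the first and last, each step either has length at least $h$ or multiplies $s_j$ by at least $1+1/k$. Also, $s_1=\varepsilon$ unless the first step is the last. A walk thus takes at most
$$\eta/h+(k+1)\ln(1/\varepsilon)+2$$
steps.

The proof that each phase halves the error uses only Lemma 1, (3), (5) and Lemma 3, so it applies as before. A phase still makes at most $49/\eta$ calls to Evaluate. The count (6) becomes $49/h+O_q(L/\eta)$, and (7) becomes
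$$t=O_q\big(H^{1/q}\ell_t\,\varepsilon^{-2-1/q}+d^{19}L^{11}\ell_t\,\varepsilon^{-2}\big).$$
Solving for $\varepsilon$ as in Theorem 4, and using $\Delta(X_t)\le(2^{k+1}+2)\varepsilon$, proves the claim. ∎
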